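# Optimality Proof for RUDDER: The Vanishing Regularizer Decides Which Policy Is Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

The critic of RUDDER is trained to predict the return of a complete episode, while the actor looks only at the immediate redistributed reward. Return prediction does not determine the redistribution. We ask which redistribution is learned and whether the actor can use it. For tabular functions, the regularizer of the critic decides the answer, even if its weight tends to zero. With weight decay, any other fixed quadratic penalty, or no penalty, RUDDER fails on a two-step task however greedy it becomes. In contrast, penalizing the squared expected redistributed rewards along the episodes of the current policy works in every finite episodic MDP and from every starting point. Almost surely, the asymptotic loss of return is $O(T^2\log(2T)\log A/\beta)$ for horizon $T$, $A$ actions and greediness $\beta$. It is zero if the greediness grows slowly without bound. For the loss averaged over learning, we determine the exact worst-case constant.

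## 1 Introduction

In reinforcement learning with delayed rewards, return decomposition replaces the return of an episode by rewards for single steps. RUDDER (Arjona-Medina et al., 2019) aims at an *optimal* redistribution, for which the expected future rewards are zero. An actor then only has to average immediate rewards and prefer the largest. Holzleitner et al. (2020) formulated this method as a two time-scale actor-critic algorithm. Their critic minimizes the prediction error on complete episodes plus a regularization term of vanishing weight. Their convergence result is local and assumes that the minima of the critic are isolated. They treat the regularization as irrelevant in the limit and leave convergence to an optimal policy open.

However, the minima are not isolated even for a table. Adding a potential-based shaping term (Ng et al., 1999) changes no predicted return, but can reverse the preferences of the actor. The prediction error therefore gives no reason to expect an optimal redistribution. We ask: *which return decomposition is selected during learning, and does it lead the actor to an optimal policy?*

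We prove that every fixed quadratic penalty fails and that a simple on-policy penalty always succeeds. The successful redistribution is not optimal in the sense of RUDDER, and it can even rank actions opposite to their $Q$-values. Nevertheless the algorithm reaches the optimal return, without a value function, bootstrapping or planning.

Previous work handles the ambiguity in other ways. The original RUDDER adds auxiliary losses on partial episodes. Direct Advantage Estimation (Pan et al., 2022) constrains the regression so that its solution is the advantage function. Efroni et al. (2021) and Ren et al. (2022) pass a least-squares decomposition to a planner or a full reinforcement learning algorithm, for which shaping is harmless. The loss of Ren et al. is the closest to ours and covers our penalty when transitions are deterministic. They identify its smoothing effect and its relation to uniform redistribution (Gangwani et al., 2020), but do not consider actors that use only immediate rewards. Jenner et al. (2022) select a divergence-free reward from each shaping class, without a learning policy. We know of no previous optimality guarantee for the actor of RUDDER under a redistribution that does not reproduce the advantages.

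The main proof technique is an identity which shows that the selected redistribution is a natural policy gradient. Its metric is the finite-horizon version of the interpolated Fisher metric of Morimura et al. (2009). The matching divergence appears in Bas-Serrano et al. (2021), and Müller and Montúfar (2022) analyze the gradient flows of its two parts. Their convergence results do not apply here, since the actor of RUDDER averages its targets instead of accumulating them. This adds a drift which we control by entropy estimates. Our main contributions are that we:

- prove almost sure asymptotic optimality, without projections and without assuming bounded iterates,
- determine the exact worst-case price of finite greediness,
- show that finite greediness identifies an optimal policy,
- rule out all fixed quadratic penalties.

The next section states the results. The third section proves the main upper bounds. Technical details and the counterexamples are in the appendix.

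## 2 The Main Results

### 2.1 Setting and Main Theorem

**Preliminaries.** We consider a finite undiscounted MDP with horizon $T$ and time-aware states. Episodes start in a fixed state $s_1$ and end in a fixed terminal state $s_{T+1}$. A random start can be modeled by one extra step. Every state is reachable and has at most $A\ge2$ actions. Rewards take finitely many values, and only their sum $G$ is observed.

Let $\mathcal E$ be the set of transitions $e=(s,a,s')$ with $p(s'\mid s,a)>0$. An episode $\tau=(e_1,\dots,e_T)$ has probability $P_\pi(\tau)$ under a Markov policy $\pi$, and $x_\pi(s,a)$ is the probability of visiting $(s,a)$. For $\omega\in\mathbb R^{\mathcal E}$ set
$$
g(\tau;\omega)=\sum_{t=1}^T\omega(e_t),\qquad \bar\omega(s,a)=\sum_{s'}p(s'\mid s,a)\,\omega(s,a,s').
$$
If $r\in\mathbb R^{\mathcal E}$ is the mean reward, then $\mathrm E[G\mid\tau]=g(\tau;r)$. The expected return is $J(\pi)=\langle x_\pi,\bar r\rangle$, and its maximum is $J^*=J(\pi^*)$. The exact return decompositions form the affine space $r+\mathcal N$, where
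$$\mathcal N=\{\omega: g(\tau;\omega)=0\text{ for all }\tau\}.$$

We use the RUDDER losses of Holzleitner et al. (2020) with the following building blocks:

- The critic is a table $\omega\in\mathbb R^{\mathcal E}$. It predicts the return by $g(\tau;\omega)$, and the redistributed reward at time $t$ is $\omega(e_t)$.
- The actor is a table $\theta(s,a)$. For logits $u$, let $\pi_u(a\mid s)\propto\exp u(s,a)$. The policy at iteration $n$ is $\pi_n=\pi_{u_n}$ with $u_n=\beta_n\theta_n$.
- The behavioral policy $\breve\pi$ is fixed and gives positive probability to every action.

With a regularization weight $z$, the losses are
$$
L_h(\theta,\omega)=\mathrm E_{\breve\pi}\Big[\tfrac12\sum_{t=1}^T\big(\omega(e_t)-\theta(s_t,a_t)\big)^2\Big],\qquad
L_g(\pi,\omega,z)=\mathrm E_{\pi}\Big[\tfrac12\big(G-g(\tau;\omega)\big)^2+z\,\rho(\tau,\omega)\Big]. \tag{1}
$$
We compare three penalties:

**(R1)** *Expected redistributed rewards:* $\rho=\frac12\sum_t\bar\omega(s_t,a_t)^2$.

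**(R2)** *Realized redistributed rewards:* $\rho=\frac12\sum_t\omega(e_t)^2$. For deterministic transitions this equals (R1).

**(R3)** *Fixed quadratic penalties:* $\rho=\frac12(\omega-\omega^0)^\top Q(\omega-\omega^0)$, where $Q$ is positive semidefinite and is positive definite on $\mathcal N$. Weight decay is $Q=I$, $\omega^0=0$.

The starting point $(\theta_1,\omega_1)$ is arbitrary. Iteration $n$ draws an episode $\tau_n$ with return $G_n$ from $\pi_n$, and an independent episode $\breve\tau_n$ from $\breve\pi$. Let $N_n(s,a)$ count the visits to $(s,a)$ in $\breve\tau_1,\dots,\breve\tau_n$. The online stochastic gradient updates are
$$
\begin{aligned}
\omega_{n+1}&=\omega_n-b(n)\,\nabla_\omega\Big[\tfrac12\big(G_n-g(\tau_n;\omega_n)\big)^2+\lambda_n\rho(\tau_n,\omega_n)\Big],\\
\theta_{n+1}(s,a)&=\theta_n(s,a)+\frac{\omega_n(s,a,s')-\theta_n(s,a)}{N_n(s,a)}\qquad\text{for }(s,a,s')\in\breve\tau_n .
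\end{aligned}\tag{2}
$$
Other entries of $\theta$ are unchanged. For (R1), the update computes $\bar\omega$ from the empirical transition frequencies $\hat p_n$ of $\breve\tau_1,\dots,\breve\tau_{n-1}$, which are set to zero for unvisited pairs. Thus $p$ need not be known. We use the following schedules:

**(S1)** $b(n)=b_0n^{-\kappa}$ and $\lambda_n=\lambda+\lambda_0n^{-\nu}$, where $b_0>0$ and $\frac12<\kappa<\kappa+\nu<1$. The numbers $\lambda,\lambda_0\ge0$ are not both zero. Vanishing regularization is the case $\lambda=0$.

**(S2)** $\beta_n$ is positive and nondecreasing with $n(\beta_{n+1}-\beta_n)\to0$. Its limit is $\beta\in(0,\infty]$.

Condition (S2) implies $\beta_n=o(\log n)$. It allows the geometrically converging greediness of Holzleitner et al., and also $\beta_n=\sqrt{\log(n+1)}$.

**Main Theorem.** Let $c_A>0$ solve $c_A\exp(c_A+1)=A-1$, so that $c_A$ is of order $\log A$. Define
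$$
K=\Big(\frac{T(T+1)}2+\lambda T\Big)\log A,\qquad K^\sharp=\Big(\frac{T(T+1)}2+\lambda T\Big)c_A .
$$
Set $T_0=1$ if transitions are deterministic and $T_0=T$ otherwise. Let $\pi_n^{\rm gr}$ be any deterministic policy that maximizes $\theta_n(s,\cdot)$ in every state.

**Theorem 1.** *Assume (R1), (S1) and (S2). The following statements about Eq. (2) hold almost surely.*

*(i) In every MDP,*
$$
\limsup_{n\to\infty}\beta_n\big(J^*-J(\pi_n)\big)\le(5+2\log T_0)K,\qquad
\limsup_{n\to\infty}\beta_n\big(J^*-J(\pi^{\rm gr}_n)\big)\le(6+2\log T_0)K .
$$

*(ii) In every MDP,*
$$
\limsup_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\frac{\beta_k\big(J^*-J(\pi_k)\big)}k\le K^\sharp .
$$

*(iii) For all $T$, $A$, $\lambda$ and $\beta<\infty$ there is a deterministic MDP in which $\beta_n(J^*-J(\pi_n))\to K^\sharp$.*

We add some comments on the scope of the theorem.

- *Comment on the bounds:* They do not depend on the number of states, the size of the rewards or the behavioral policy. The constant in (ii) is exact. The first bound in (i) is sharp up to a factor $O(1+\log T_0)$.
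- *Comment on randomized return decomposition:* Ren et al. (2022) predict the return from $k$ randomly chosen steps. For $1<k<T$ and on-policy data, expanding their square gives $L_g$ with (R2) and $z=(T-k)/(k-1)$, up to an additive constant and a rescaling of loss and returns. In deterministic MDPs, their loss is therefore one of those treated here.
- *Comment on limitations:* The results are asymptotic and tabular, and the proof uses the count-based step size of the actor. We bound the return and do not claim that the parameters converge.

### 2.2 Finite Greediness Identifies an Optimal Policy

Lemma 2 of Holzleitner et al. (2020) gives a sufficient greediness under the assumption that the actor has already identified the optimal actions. The next corollary needs no such assumption. Let $\Delta$ be the smallest positive value of $J^*-J(\pi)$ over deterministic policies, with $\Delta=\infty$ if there is none.

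**Corollary 1 (Optimality of RUDDER).** *Assume (R1), (S1) and (S2). If $\beta>(6+2\log T_0)K/\Delta$, then almost surely $J(\pi_n^{\rm gr})=J^*$ for all large $n$. If $\beta=\infty$, then also $J(\pi_n)\to J^*$ almost surely.*

*Proof.* Both claims follow from Theorem 1(i), which gives $J^*-J(\pi_n^{\rm gr})<\Delta$ for large $n$. ∎

### 2.3 Failure of Other Regularizers

**Theorem 2.** *Assume (S1) with $\lambda=0$ and (S2). The following statements about Eq. (2) hold almost surely.*

*(i) There is a deterministic transition graph with $T=2$ and three episodes on which every penalty (R3) fails: for suitable rewards, $\liminf_n(J^*-J(\pi_n))\ge\frac12$. For weight decay, there are rewards for which $\pi_n^{\rm gr}$ eventually has the smallest possible return and is not optimal.*

*(ii) There is an MDP with $T=3$ and one random transition in which (R2) gives $\liminf_n(J^*-J(\pi_n))\ge\frac14$.*

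The proof is in Section A.4. Part (i) includes training without a penalty. Indeed, let $Q$ be the orthogonal projection onto $\mathcal N$ and let $\omega^0=\omega_1$. Gradients of the prediction error are orthogonal to $\mathcal N$, so the gradient of this penalty vanishes at every iterate.

In all these failures the critic becomes an exact return predictor. Hence the prediction error cannot reveal the problem.

## 3 Proof of Theorem 1

We first replace the critic by the minimizer of its loss. Then we identify this minimizer and analyze the actor. Constants in $O(\cdot)$ may depend on the MDP, the algorithm and the sample path.

### 3.1 The Stochastic Approximation Step

**Lemma 1.** *Take any of (R1)–(R3). For $z>0$ and a policy $\pi$ with full support, $L_g(\pi,\cdot,z)$ has a unique minimizer $\omega^*(\pi,z)$, which is bounded uniformly in $\pi$ and $z$. Set*
$$
\omega_n^*=\omega^*(\pi_n,\lambda_n),\qquad \tilde\theta_n=\frac1{n-1}\sum_{k<n}\bar\omega_k^*\quad(n\ge2).
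$$
*Under (S1) and (S2) there is $\delta>0$ such that, almost surely,*
$$
\|\omega_n-\omega_n^*\|+\|\theta_n-\tilde\theta_n\|=O(n^{-\delta}),\qquad \min_\tau P_{\pi_n}(\tau)=n^{-o(1)} .
$$

Since the limiting critic loss can be degenerate, we give a direct proof in Section A.1.

### 3.2 Application to the Main Result

**The divergence.** Fix logits $u$ and write $\pi=\pi_u$ and $x=x_\pi$. For a comparison policy $\pi'$ with $x'=x_{\pi'}$, define
$$
D_z(\pi',u)=\sum_{s,a}x'(s,a)\Big[\log\frac{x'(s,a)}{x(s,a)}+z\log\frac{\pi'(a\mid s)}{\pi(a\mid s)}\Big],\qquad D=D_\lambda .
$$
This is a sum of Kullback–Leibler divergences. It is nonnegative and vanishes for $\pi'=\pi$.

The first and second derivatives of $\log\pi_u$ in $u$ are bounded. The same holds for $\log x_u(s,a)$, which is a log-sum-exp of log-probabilities of partial episodes. Therefore the first two derivatives of $D$ in $u$ are bounded uniformly in $\pi'$ and $u$.

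For a table $v$ and a state $s$ at time $t$, put
$$
v^\circ(s,a)=v(s,a)-\sum_{a'}\pi(a'\mid s)v(s,a'),\qquad
(Bv)(s,a)=\mathrm E_\pi\Big[\sum_{k\le t}v^\circ(s_k,a_k)\,\Big|\,s_t=s,a_t=a\Big].
$$
These are the derivatives of $\log\pi_u(a\mid s)$ and $\log x_u(s,a)$ in direction $v$. Thus
$$
-\langle\nabla_uD_z(\pi',u),v\rangle=\langle x',Bv+zv^\circ\rangle. \tag{3}
$$

**The critic computes a natural gradient.**

**Lemma 2.** *Assume (R1), let $z>0$ and let $\omega=\omega^*(\pi_u,z)$. Then every policy $\pi'$ satisfies*
$$
-\langle\nabla_uD_z(\pi',u),\bar\omega\rangle=J(\pi')-J(\pi_u).
$$

*Proof.* All expectations are under $\pi=\pi_u$. Let $\xi=G-g(\tau;\omega)$ and $\mu(s)=\sum_a\pi(a\mid s)\bar\omega(s,a)$. Setting the derivative of $L_g$ in $\omega(s,a,s')$ to zero gives
$$
\mathrm E[\xi\mid e_t=(s,a,s')]=z\,\bar\omega(s,a). \tag{4}
$$
For $t<T$ we can compute $\mathrm E[\xi\mid s_{t+1}]$ by averaging Eq. (4) over either the entering or the leaving transition. This yields the conservation law
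$$
\mathrm E[\bar\omega(s_t,a_t)\mid s_{t+1}]=\mu(s_{t+1}). \tag{5}
$$

We claim that $B\bar\omega=\bar\omega-\mu(s_1)$. At time 1 this is the definition. If it holds at time $t$, then the Markov property and Eq. (5) give, for $s$ at time $t+1$,
$$
(B\bar\omega)(s,a)=\bar\omega^\circ(s,a)+\mathrm E[\bar\omega(s_t,a_t)-\mu(s_1)\mid s_{t+1}=s]=\bar\omega(s,a)-\mu(s_1).
$$
We have $\langle x,B\bar\omega\rangle=0$, and both $x$ and $x'$ have total mass $T$. Hence the claim implies
$$
\langle x',B\bar\omega\rangle=\langle x'-x,\bar\omega\rangle. \tag{6}
$$

Next, Eq. (4) gives $z\bar\omega^\circ(s,a)=\mathrm E[\xi\mid s_t=s,a_t=a]-\mathrm E[\xi\mid s_t=s]$. The contributions to $\xi$ from before time $t$ cancel by the Markov property. Therefore
$$
z\bar\omega^\circ\ \text{ is the advantage function of }\pi\text{ for the reward }r-\omega. \tag{7}
$$
By the performance difference identity (Kakade and Langford, 2002), the expected sum of these advantages under $\pi'$ is the difference of the corresponding returns of $\pi'$ and $\pi$. That is, $\langle x',z\bar\omega^\circ\rangle=\langle x'-x,\bar r-\bar\omega\rangle$. Adding Eq. (6) and using Eq. (3) proves the lemma. ∎

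**The effect of averaging.** Averaging pulls the logits in direction $-u$. This changes the divergence at the rate
$$
\Psi(\pi',u)=-\langle\nabla_uD(\pi',u),u\rangle .
$$
The following estimates are proved in Section A.2.

**Lemma 3.** *For all $\pi'$ and $u$,*
$$
\Psi\le K^\sharp\qquad\text{and}\qquad -K-D\le\Psi\le K-D/T_0 .
$$
*If $\pi'$ is deterministic and maximizes $u(s,\cdot)$ in every state, then $D(\pi',u)\le K$.*

**Proof of Theorem 1(i) and (ii).** Fix a sample path on which Lemma 1 holds. Let $\tilde u_n=\beta_n\tilde\theta_n$. Then $\|\tilde u_n-u_n\|=O(n^{-\delta}\log n)$. Since $\tilde\theta_n$ is bounded, (S2) gives
$$
\tilde u_{n+1}-\tilde u_n=\frac1n\big(\beta_n\bar\omega_n^*-u_n+o(1)\big)=O\Big(\frac{\log n}n\Big).
$$
Write $\Gamma_n=\beta_n(J^*-J(\pi_n))\ge0$ and $D_n(\pi')=D(\pi',\tilde u_n)\ge0$. Both $D_n(\pi')$ and $D_{n+1}(\pi')$ equal $D(\pi',u_n)+o(1)$.

We expand $D$ to first order and apply Lemma 2 with $z=\lambda_n$. The Taylor remainder is $o(1/n)$. So are the errors from evaluating the gradient at $u_n$ and from replacing $\lambda_n$ by $\lambda$. Uniformly in $\pi'$, we obtain
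$$
D_{n+1}(\pi')-D_n(\pi')=\frac1n\Big[\beta_n\big(J^*-J(\pi')\big)-\Gamma_n+\Psi(\pi',u_n)+o(1)\Big]. \tag{8}
$$
We use Eq. (8) to compare with an optimal policy, with earlier policies, and with the final policy.

*Step 1: comparison with an optimal policy.* Lemma 3 gives
$$D_{n+1}(\pi^*)\le\Big(1-\frac1{T_0n}\Big)D_n(\pi^*)+\frac{K+o(1)}n,$$
and hence
$$
\limsup_n D_n(\pi^*)\le T_0K. \tag{9}
$$
Summing Eq. (8) for $\pi'=\pi^*$ with $\Psi\le K^\sharp$ gives $\sum_{k\le n}\Gamma_k/k\le(K^\sharp+o(1))\log n$. This is (ii).

*Step 2: comparison with earlier policies.* Fix a large $n$. For $m\le n$, define the length of the window from $m$ to $n$ and the average loss on it by
$$
\ell_m=\sum_{k=m}^n\frac1k,\qquad \bar\Gamma_m=\frac1{\ell_m}\sum_{k=m}^n\frac{\Gamma_k}k .
$$
Let $m_0$ and $m_1$ be the largest indices with $\ell_{m_0}\ge T_0$ and $\ell_{m_1}\ge1$. Then $m_0\sim n\exp(-T_0)$ and $m_1\sim n\exp(-1)$. The errors below are uniform in $m\in[m_0,m_1]$.

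We sum Eq. (8) from $m$ to $n$, using $\Psi\le K$ and $D_{n+1}\ge0$. For $\pi'=\pi^*$ and $m=m_0$, Eq. (9) yields
$$\bar\Gamma_{m_0}\le2K+o(1).$$
For $\pi'=\pi_m$ we have $D_m(\pi_m)=o(1)$, and (S2) gives $\beta_k-\beta_m=o(1)$ on the window. Therefore
$$\bar\Gamma_m\le\Gamma_m+K+o(1).$$
This limits how much the average can grow when the window shrinks. For $m_0\le m<m_1$,
$$
\bar\Gamma_{m+1}-\bar\Gamma_m=\frac{\bar\Gamma_m-\Gamma_m}{m\,\ell_{m+1}}\le\big(K+o(1)\big)\frac{\ell_m-\ell_{m+1}}{\ell_{m+1}} .
$$
The last fractions form a Riemann sum for $\int_1^{T_0}\mathrm d\ell/\ell$. Thus $\bar\Gamma_{m_1}\le(2+\log T_0)K+o(1)$.

Since $m_1\le n/2$, we have $\sum_{n/2<k\le n}\Gamma_k\le n\,\ell_{m_1}\bar\Gamma_{m_1}$, where $\ell_{m_1}\to1$. Summation over dyadic blocks gives
$$
\limsup_n\frac1n\sum_{k\le n}\Gamma_k\le(4+2\log T_0)K. \tag{10}
$$

*Step 3: comparison with the final policy.* Eq. (8) and $\Psi\ge-K-D$ imply
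$$
kD_{k+1}(\pi')-(k-1)D_k(\pi')\ge\beta_k\big(J^*-J(\pi')\big)-\Gamma_k-K-o(1).
$$
We sum over $2\le k\le n$ and divide by $n$. By (S2),
$$n\beta_n-\sum_{k\le n}\beta_k=\sum_{k<n}k(\beta_{k+1}-\beta_k)=o(n).$$
Together with Eq. (10), this gives, uniformly in $\pi'$,
$$
\beta_n\big(J^*-J(\pi')\big)\le D(\pi',u_n)+(5+2\log T_0)K+o(1).
$$
The divergence is zero for $\pi'=\pi_n$ and at most $K$ for $\pi'=\pi_n^{\rm gr}$. This is (i). ∎

Part (iii) is proved in Section A.3.

**Conclusions and Outlook.** A regularizer of vanishing weight can make the difference between the best and the worst policy for RUDDER. Penalizing the expected redistributed rewards on policy turns return prediction into a natural gradient computation, and immediate rewards then suffice for optimal control. It remains open whether the factor $\log T_0$ in Theorem 1(i) is needed, and whether the theorem holds for an actor with one common learning rate for all entries. Another direction is to find out which decompositions recurrent networks select.

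## A Appendix

### A.1 Further Details on the Stochastic Approximation: Proof of Lemma 1

**The minimizer.** Up to a term independent of $\omega$, the critic loss is
$$
\frac12\sum_\tau P_\pi(\tau)\,g(\tau;\omega-r)^2+\frac z2\sum_jc_j(\pi)\big(\langle v_j,\omega\rangle-\eta_j\big)^2. \tag{11}
$$
The second sum has the following form in the three cases.

- For (R1), the linear forms are $\bar\omega(s,a)$, with weights $x_\pi(s,a)$ and $\eta_j=0$.
- For (R2), they are $\omega(e)$, with weights $P_\pi(e\in\tau)$ and $\eta_j=0$.
- For (R3), write $Q=\sum_jv_jv_j^\top$ with $v_j\neq0$, and take $c_j=1$ and $\eta_j=\langle v_j,\omega^0\rangle$.

The linear forms in Eq. (11) have no common zero except $\omega=0$. This is clear for (R2) and is assumed in (R3). For (R1), let $\omega\in\mathcal N$ with $\bar\omega=0$, and suppose that $\omega$ vanishes after time $t$. Fix a partial episode that ends in $(s,a)$ at time $t$. All its completions have $g=0$, so $\omega(s,a,s')$ does not depend on $s'$. It therefore equals $\bar\omega(s,a)=0$. Backward induction gives $\omega=0$.

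Thus Eq. (11) is a weighted least-squares problem with a fixed design matrix $X$ of full column rank, and its minimizer is unique. Cramer's rule and the Cauchy–Binet formula give the classical representation (see Ben-Tal and Teboulle, 1990)
$$\omega^*=\sum_Iw_I\,\omega^I .$$
Here $I$ ranges over the sets of rows for which $X_I$ is square and invertible, and $\omega^I$ solves the equations in $I$ exactly. The probabilities $w_I$ are proportional to $\det(X_I)^2$ times the product of the weights of the rows in $I$.

The points $\omega^I$ do not depend on $\pi$ or $z$, so $\omega^*$ is uniformly bounded. The $w_I$ are Lipschitz in the logarithms of the weights. Hence $\omega^*(\pi_u,z)$ is globally Lipschitz in $(u,\log z)$.

**Bounded iterates.** We use the following result.

**Theorem** (Aharoni et al., 1984; Meshulam, 1996). *Given finitely many affine hyperplanes in a Euclidean space, every sequence obtained by successive orthogonal projections onto them, in any order, is bounded.*

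Take the hyperplanes $\{g(\tau;\cdot)=G\}$ for all episodes and possible returns, together with the hyperplanes $\{\langle v_j,\cdot\rangle=\eta_j\}$. The set of points reachable from $0$ by finitely many projections is bounded. Otherwise, since projections are nonexpansive, arbitrarily distant points would be reachable from every point. Concatenation would then contradict the theorem. The closed convex hull $\mathcal K$ of this set is compact, and every projection maps it into itself.

For large $n$, the critic step with the true $p$ is a convex combination of the identity and these projections. It is therefore nonexpansive and preserves $\mathcal K$. For the actual step, $d_n=\operatorname{dist}(\omega_n,\mathcal K)$ satisfies
$$
d_{n+1}\le d_n+C\,b(n)\,\|\hat p_n-p\|\,(1+d_n).
$$
The behavioral episodes are i.i.d., so $\|\hat p_n-p\|\le n^{-1/2+o(1)}$ almost surely. Since $\kappa>\frac12$, the coefficients are summable. Thus $\omega_n$ is bounded, and so are the running means $\theta_n$.

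**Tracking by the critic.** Boundedness of $\theta_n$ and $\beta_n=o(\log n)$ give $\min_\tau P_{\pi_n}(\tau)=n^{-o(1)}$. At iteration $n$, the Hessian $\Sigma_n$ of Eq. (11) is therefore bounded and has smallest eigenvalue at least $n^{-\nu-o(1)}$. Fix $\sigma\in(\kappa+\nu,1)$. For large $n$,
$$\|I-b(n)\Sigma_n\|\le1-n^{-\sigma}.$$

The visit counts grow linearly, so $\theta_{n+1}-\theta_n=O(1/n)$. Also $\log(\lambda_{n+1}/\lambda_n)=O(1/n)$. The Lipschitz property then gives $\omega^*_{n+1}-\omega^*_n=O(\log n/n)$. Hence $\varepsilon_n=\omega_n-\omega_n^*$ satisfies
$$
\varepsilon_{n+1}=(I-b(n)\Sigma_n)\varepsilon_n+b(n)M_{n+1}+O(\log n/n).
$$
Here $M_{n+1}$ is the sampling noise of the step with the true $p$. It is a martingale difference with $\|M_{n+1}\|\le C(1+\|\omega_n\|)$. The last term includes the error from $\hat p_n$.

Squaring and applying Young's inequality to the cross term with the last summand gives
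$$
\|\varepsilon_{n+1}\|^2\le(1-n^{-\sigma})\|\varepsilon_n\|^2+Z_{n+1}+O\big(n^{-2\kappa}+n^{\sigma-2}\log^2n\big),
$$
where $Z_{n+1}=2b(n)\langle(I-b(n)\Sigma_n)\varepsilon_n,M_{n+1}\rangle$.

Choose $0<2\delta<\min(\kappa-\frac12,1-\sigma)$ and multiply by $(n+1)^{2\delta}$. The $O$-terms remain summable. The martingale $\sum_n(n+1)^{2\delta}Z_{n+1}$ converges almost surely, because its conditional variances are $O(n^{4\delta-2\kappa})$ and hence summable. Finally, $(n+1)^{2\delta}(1-n^{-\sigma})\le n^{2\delta}$ for large $n$. Summation shows that $n^{2\delta}\|\varepsilon_n\|^2$ is bounded.

**Tracking by the actor.** By Eq. (2),
$$
N_n(s,a)\,\theta_{n+1}(s,a)=\sum_{k\le n}\sum_{s'}\mathbf 1\{(s,a,s')\in\breve\tau_k\}\,\omega_k(s,a,s').
$$
The $k$-th summand has conditional mean $x_{\breve\pi}(s,a)\bar\omega_k(s,a)$, and the conditional variances are bounded. By martingale convergence and Kronecker's lemma, the sum equals
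$$x_{\breve\pi}(s,a)\sum_{k\le n}\bar\omega_k(s,a)+O(n^{3/4}).$$
Likewise $N_n(s,a)=n\,x_{\breve\pi}(s,a)+O(n^{3/4})$. Since $\delta<\frac14$ and $\varepsilon_k=O(k^{-\delta})$, division gives $\theta_{n+1}=\tilde\theta_{n+1}+O(n^{-\delta})$. ∎

### A.2 Further Details on the Entropy Estimates: Proof of Lemma 3

By Eq. (3), $\Psi=\langle x',Bu+\lambda u^\circ\rangle$. Moreover,
$$u^\circ(s,a)=\log\pi(a\mid s)+H(s),$$
where $H(s)\in[0,\log A]$ is the entropy of $\pi(\cdot\mid s)$.

Write $D=\sum_t\mathrm{KL}_t+\lambda\Lambda$. Here $\mathrm{KL}_t$ is the divergence between the laws of $(s_t,a_t)$ under $\pi'$ and $\pi$, and $\Lambda=\langle x',\log(\pi'/\pi)\rangle$ is the divergence between the laws of the episode. Data processing gives $\mathrm{KL}_t\le\Lambda$. The quantity $-\langle x',\log\pi\rangle$ lies between $\Lambda$ and $\Lambda+T\log A$, so
$$
-\Lambda-T\log A\le\langle x',u^\circ\rangle\le-\Lambda+T\log A. \tag{12}
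$$

**The bound $\Psi\le K^\sharp$.** We recall an elementary softmax estimate. Fix $(s,a)$ and set $y_{a'}=u(s,a)-u(s,a')$. The inequality $u^\circ(s,a)\le c_A$ is equivalent to
$$\sum_{a'}\exp(-y_{a'})(y_{a'}-c_A)\le0.$$
The term $a'=a$ is $-c_A$, and each other term is at most $\exp(-c_A-1)=c_A/(A-1)$. Thus $u^\circ\le c_A$, and $Bu\le tc_A$ at time $t$. This gives $\Psi\le K^\sharp$.

**The upper bound in terms of $D$.** At time $t$ we have $Bu\le(t-1)\log A+u^\circ$. Eq. (12) then gives $\Psi\le K-(1+\lambda)\Lambda$. Since $D\le(T+\lambda)\Lambda$, it follows that $\Psi\le K-D/T$.

If transitions are deterministic, every partial episode ending in $(s,a)$ has probability $\prod_{k\le t}\pi(a_k\mid s_k)\le x(s,a)$. Hence $Bu\le t\log A+\log x$. The contribution of time $t$ to $\langle x',Bu\rangle$ is therefore at most $t\log A-\mathrm{KL}_t$. With Eq. (12) we get $\Psi\le K-D$.

**The lower bound.** For $s$ at time $t$, let
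$$
Y(s,a)=\mathrm E_\pi\Big[\mathbf 1\{s_t=s,a_t=a\}\prod_{k\le t}\frac1{\pi(a_k\mid s_k)}\Big].
$$
The sum of $Y$ over all pairs at time $t$ is at most $A^t$. Jensen's inequality gives $-Bu\le\log(Y/x)$. Summing over the pairs at time $t$ and applying it again,
$$
-\sum x'\,Bu\le\mathrm{KL}_t+\sum x'\log\frac Y{x'}\le\mathrm{KL}_t+t\log A .
$$
With Eq. (12) we get $\Psi\ge-K-D$.

**Greedy policies.** A maximizing action has probability at least $1/A$ under $\pi$. The likelihood ratio of $\pi'$ to $\pi$ over the first $t$ steps is thus at most $A^t$. Hence $\mathrm{KL}_t\le t\log A$ and $\Lambda\le T\log A$, so $D\le K$. ∎

### A.3 The Constant Is Attained: Proof of Theorem 1(iii)

Take the full $A$-ary tree of depth $T$. At time $t$, action 1 has reward $0$ and every other action has reward $-\Delta_t$, where
$$
\Delta_t=(T-t+1+\lambda)(1+c_A)/\beta .
$$
On a tree, Eq. (5) says that the redistributed rewards $\bar\omega_n^*(s_t,a_t)$ form a martingale under $\pi_n$. The advantage function for the reward $\omega_n^*$ at time $t$ is therefore $(T-t+1)(\bar\omega_n^*)^\circ$. With $q^{\pi_n}$ denoting the action-values for the reward $r$, Eq. (7) becomes
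$$
\bar\omega^*_n(s,1)-\bar\omega^*_n(s,a)=\frac{q^{\pi_n}(s,1)-q^{\pi_n}(s,a)}{T-t+1+\lambda_n}.
$$

We argue by backward induction. Suppose that after time $t$ all action probabilities converge to limits that depend only on the time and the action. Then the numerator tends to $\Delta_t$ for every $a\ne1$. Lemma 1 gives $u_n(s,1)-u_n(s,a)\to1+c_A$, which completes the induction step.

By the definition of $c_A$, the probability of not choosing action 1 tends to $c_A/(1+c_A)$ in every state. Thus
$$
J^*-J(\pi_n)\to\frac{c_A}{1+c_A}\sum_{t=1}^T\Delta_t=\frac{K^\sharp}\beta .\qquad∎
$$

### A.4 Further Details on the Counterexamples: Proof of Theorem 2

We compare Eq. (11) at $\omega_n^*$ and at $r$. With $\lambda=0$ and the bound on $P_{\pi_n}$ from Lemma 1, this gives
$$
\max_\tau g(\tau;\omega_n^*-r)^2\le n^{-\nu+o(1)}. \tag{13}
$$

**(i) Fixed quadratic penalties.** Let $\omega^\infty$ minimize $\rho$ on $r+\mathcal N$. It is the unique point of $r+\mathcal N$ with $Q(\omega^\infty-\omega^0)\perp\mathcal N$, so it is an affine function of $r$. Stationarity of Eq. (11) shows that also $Q(\omega_n^*-\omega^0)\perp\mathcal N$.

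Thus $\omega_n^*-\omega^\infty$ lies in the subspace $\{v:Qv\perp\mathcal N\}$. This subspace meets $\mathcal N$ only in zero, so $\max_\tau|g(\tau;v)|$ is a norm on it. By Eq. (13), $\omega_n^*\to\omega^\infty$ at a polynomial rate. Lemma 1 now gives $u_n-\beta_n\bar\omega^\infty\to0$.

Let the initial state have actions *left* and *right*, which lead to different states. After *left* there are two actions with final rewards $G_1$ and $G_2$. After *right* there is one action with final reward $G_3$. The preference
$$f(G_1,G_2,G_3)=\bar\omega^\infty(s_1,\text{left})-\bar\omega^\infty(s_1,\text{right})$$
is an affine function. There are two cases.

- Suppose that $f(2,-4,0)\le0$ or $f(-4,2,0)\le0$. For these rewards $\liminf\pi_n(\text{right}\mid s_1)\ge\frac12$, and the asymptotic loss is at least $1$.
- Otherwise $f(-1,-1,0)>0$, since this point is the midpoint of the other two. For these rewards $\liminf\pi_n(\text{left}\mid s_1)\ge\frac12$, and the asymptotic loss is at least $\frac12$.

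For weight decay, take the rewards $(5,5,6)$. Minimizing $y^2+2(5-y)^2$ gives the value $10/3$ for *left*, and minimizing $y^2+(6-y)^2$ gives the value $3$ for *right*. The greedy policy thus eventually has the smallest possible return, which is $5$.

**(ii) Realized redistributed rewards.** The mechanism is the double sampling bias known from residual gradient methods (Baird, 1995). Consider the following MDP.

- The only initial action leads to $U$ or $U'$, each with probability $\frac12$.
- In $U$, a bad action leads to $V$ and a good action leads to $V'$.
- The only action in $U'$ leads to $V'$.
- In $V$ and $V'$, a single action ends the episode.

The good action has reward $1$, the action in $U'$ has reward $6$, and all other rewards are $0$.

For (R2), stationarity reads $\mathrm E[\xi\mid e_t]=z\,\omega^*(e_t)$. As in Eq. (5), it follows that $\omega^*$ has the same conditional mean on the transitions entering and leaving each intermediate state.

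Take any limit point of $(\omega_n^*,\pi_n)$. Let $\chi$ be its probability of the good action, and let $\alpha,\alpha',\alpha''$ be its values on $U\to V$, $U\to V'$ and $U'\to V'$. Then the transition leaving $V$ has value $\alpha$, and the one entering $U'$ has value $\alpha''$. The transitions entering $U$ and leaving $V'$ have the values
$$
\mu=(1-\chi)\alpha+\chi\alpha',\qquad \mu'=\frac{\chi\alpha'+\alpha''}{1+\chi}.
$$
By Eq. (13), the three returns are predicted exactly:
$$
\mu+2\alpha=0,\qquad \mu+\alpha'+\mu'=1,\qquad 2\alpha''+\mu'=6 .
$$
Suppose that $\alpha'\ge\alpha$. Then $\alpha\le\mu\le\alpha'$, and the first equation gives $0\le\mu\le\alpha'$. The second gives $\mu'\le1$. Hence $\alpha''=(1+\chi)\mu'-\chi\alpha'\le2$, which contradicts the third.

Thus every limit point has $\alpha'<\alpha$. By compactness and Lemma 1, $\theta_n$ eventually prefers the bad action. The loss is then at least $\frac12\cdot\frac12=\frac14$. ∎

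Finally, replace the random initial transition by two deterministic actions, and consider any full-support policy that takes each with probability $\frac12$. Now (R1) and (R2) coincide, and the same computation applies as $z\to0$. Hence the redistribution of Theorem 1 can prefer the bad action in $U$, although the good action has the larger $Q$-value under every policy. Theorem 1 therefore cannot be obtained from state-wise policy improvement.
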